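# Smoothed learning without heavy coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai, Samorodnitsky and Teng showed that the heavy low-degree Fourier coefficients of any bounded function can be found from random examples over a randomly perturbed product distribution. We ask whether the perturbation still helps when no coefficient is heavy. We show that it exposes every heavy component of low *tensor-train rank*, and that these components can be found in polynomial time with an exponent that does not depend on their degree.

As a consequence, degree-$D$ polynomial threshold functions are agnostically learnable over smoothed product distributions in time $C\cdot n^{O(D)}$, where the accuracy affects only the constant $C$. A similar result holds for noise-stable read-once branching programs. Over the uniform distribution both results are impossible for statistical query algorithms.

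## 1 Introduction

The general-purpose method for agnostic learning over a product distribution is regression on all monomials of low degree [15, 4]. It learns halfspaces and polynomial threshold functions [10, 14] to any fixed excess error $\epsilon$ in polynomial time, but the exponent of $n$ grows as $\epsilon$ shrinks. Over the uniform distribution this seems unavoidable. For odd $k$, the majority of $k$ bits has correlation of magnitude $\Omega(k^{-1/2})$ with their parity. An agnostic learner for halfspaces must therefore detect parities on about $1/\epsilon^2$ bits [15], and for statistical query algorithms this costs $n^{\Omega(1/\epsilon^2)}$ [5].

Kalai, Samorodnitsky and Teng [16], building on [17], showed that a small random perturbation of the biases removes such obstacles for DNFs and decision trees. Their algorithms rest on one structural fact. After the perturbation, every subset of a small set with a heavy Fourier coefficient has a fairly heavy coefficient too, so heavy sets can be grown one variable at a time. This is of no use when the Fourier weight is spread out. The degree-$k$ coefficients of the majority of $n$ bits have size $O(n^{-k/2})$, and collecting them one by one is no faster than regression.

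*Does smoothing help when no coefficient is heavy?* We show that it does. The structural fact has an analogue in which sparsity is replaced by low rank.

### 1.1 Smoothed product distributions

We use the model of [16]. Let $\mathcal D_\mu$ be the product distribution on $\{-1,1\}^n$ with mean $\mu$, and fix $c\in(0,1/2)$. An adversary picks any $f:\{-1,1\}^n\to\{-1,1\}$ and any $\bar\mu\in[2c-1,1-2c]^n$. Then a single $\mu$ is drawn uniformly from $\bar\mu+[-c,c]^n$. The learner receives independent examples $(x,f(x))$ with $x\sim\mathcal D_\mu$, and $\mathrm{err}(h)=\Pr_{x\sim\mathcal D_\mu}[h(x)\ne f(x)]$. Success probabilities are over $\mu$, the examples and the learner's coins.

A degree-$D$ polynomial threshold function (PTF) is the sign of a real polynomial of degree at most $D$, with no restriction on its weights or number of terms. Let $\mathcal P_{D,b}$ be the class of all Boolean functions of $b$ such PTFs.

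**Theorem 1.** *For any $c\in(0,1/2)$, $\epsilon,\delta\in(0,1)$ and $D,b\ge1$, there are a constant $C$ and an algorithm such that, for every $f$ and $\bar\mu$, the algorithm uses at most $Cn^{D+2}$ examples, runs in time $Cn^{O(D)}$, and with probability at least $1-\delta$ outputs $h$ with*
$$\mathrm{err}(h)\le\min_{g\in\mathcal P_{D,b}}\mathrm{err}(g)+\epsilon .$$

A read-once branching program of size $s$ is a directed acyclic graph on $s$ nodes, with one source and with sinks labeled $\pm1$. Each non-sink node tests a variable and has a successor for each of its values. No path tests a variable twice, but different paths may use different orders.

**Theorem 2.** *For any $c\in(0,1/2)$ and $\epsilon,\delta,\nu\in(0,1)$, there are a constant $C$ and an algorithm such that, for every $f$, $\bar\mu$ and $s$, the algorithm runs in time $C\,\mathrm{poly}(n,s)$ and with probability at least $1-\delta$ outputs $h$ with*
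$$\mathrm{err}(h)\le\min_g\Pr[f(x)\ne g(y)]+\epsilon .$$
*Here $g$ ranges over read-once branching programs of size $s$, and $y$ is obtained from $x\sim\mathcal D_\mu$ by resampling each bit independently with probability $\nu$.*

Thus $h$ competes with every such program, up to the program's noise sensitivity. Throughout, $O(\cdot)$ and $\mathrm{poly}(\cdot)$ hide only absolute constants. The constants $C$ are very large. Our theorems concern fixed accuracy, and they do not subsume those of [16], which are polynomial in $1/\epsilon$.

To our knowledge, regression was the best known approach to both problems. Later work on perturbed distributions covers PAC learning of low-weight PTFs [12], juntas over Markov random fields [6], and single-index models with independent noise over shifted Gaussians [8]. Exponents independent of $\epsilon$ are known for agnostic learning of concepts that depend on few directions, either with queries under the Gaussian distribution [9], or on bounded distributions against a noisy benchmark like the one in Theorem 2 [7]. A quadratic threshold function or a branching program may depend on all $n$ directions, and we use no queries.

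### 1.2 Overview of the approach

View $f$ as a multilinear polynomial, and let $T_k(\mu)$ be the tensor of its $k$th derivatives at $\mu$. Up to scaling, its entries are the degree-$k$ Fourier coefficients over $\mathcal D_\mu$. Examples let us estimate the projection of $T_k$ on any known subspace of polynomial dimension. The difficulty is to decide which subspace to look at.

**Finding heavy components.** The tensor $T_{k+1}$ is the derivative of $T_k$ in $\mu$. If $T_k(\mu)$ always had low rank, the slices of $T_{k+1}$ would typically be tangent to the set of low-rank tensors at $T_k(\mu)$, and that tangent space is small. So we compress our estimate of $T_k$ to a low-rank tensor $A$, estimate $T_{k+1}$ in the tangent space at $A$, and repeat.

However, $f$ is arbitrary, so $T_k$ need not have low rank, and $A$ is a crude approximation that may depend erratically on $\mu$. To see why the step works anyway, take a line of matrices $M(t)=M(0)+tB$. Suppose that $u_t^\top M(t)=0$ and $M(t)v_t=0$. Then $u_t^\top Bv_t$ is a part of the derivative that the tangent space at $M(t)$ misses. For $t\ne t'$,
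$$(t-t')\,u_t^\top Bv_{t'}=u_t^\top M(t)v_{t'}-u_t^\top M(t')v_{t'}=0 .$$
So different points miss separate parts of $B$, and a typical point misses little. Lemma 6 makes this quantitative with no dependence on dimension or rank, which is why our exponents stay fixed.

The tangent space we use comes from numerical work on tensor trains [18]. Shifts are also used to concentrate rank in polynomial identity testing [1], where the statements are exact and the bounds are quasi-polynomial.

**Learning from heavy components.** As in [16], we cannot rerun the search on a residual $f-h$, because $h$ depends on $\mu$. We find the heavy components of $f$ once, and then fit a bounded function to them.

### 1.3 Organization

Section 1.4 has preliminaries. Section 1.5 states the structural lemma, and Section 1.6 uses it to find heavy components. Section 1.7 turns these into a hypothesis. Section 1.8 proves Theorems 1 and 2. Two longer proofs are in the appendices.

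### 1.4 Preliminaries

As in [16], algorithms are given $\mu$. We count real arithmetic operations and treat singular value decompositions as exact. Call $\mu$ *$c$-bounded* if $\mu\in[c-1,1-c]^n$. The perturbed mean always is, and then $1-\mu_i^2\ge c$.

Write $\mathrm E_\mu$ for expectation over $\mathcal D_\mu$, and $\|f\|_\mu^2=\mathrm E_\mu[f^2]$. For a random variable $\xi$, write $\mathrm{rms}\,\xi=(\mathrm E\,\xi^2)^{1/2}$. For matrices and tensors, $\|\cdot\|$ is the Euclidean norm of the entries.

Identify $f$ with its multilinear polynomial. Let $T_k^f(\mu)\in(\mathbb R^n)^{\otimes k}$ have entries $\partial_{i_1}\cdots\partial_{i_k}f(\mu)$. This tensor is symmetric and vanishes when an index repeats. We drop $f$ and $\mu$ when they are clear. Put $z_i=(x_i-\mu_i)/(1-\mu_i^2)$ and $\Sigma=\mathrm{diag}(1-\mu_i^2)$. Expanding $f$ around $\mu$ gives
$$\partial_Sf(\mu)=\mathrm E_\mu\Big[f\prod_{i\in S}z_i\Big],\qquad \mathrm E_\mu[fg]=\sum_k\frac1{k!}\langle\Sigma^{\otimes k}T_k^f,T_k^g\rangle. \tag{1}$$
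For a degree bound $d\ge1$, let $\Lambda=((d+1)/c)^{(d+1)/2}$. If $|f|\le1$ and $\mu$ is $c$-bounded, then (1) gives
$$\|T_k\|^2\le k!\,c^{-k}\le\Lambda^2\qquad(k\le d+1). \tag{2}$$

For a tensor $X$ of order $k$ and $1\le j<k$, the *$j$th unfolding* is $X$ viewed as an $n^j\times n^{k-j}$ matrix. Let $L_j(X)$ and $R_j(X)$ be its column and row spaces, with $L_0=R_k=\mathbb R$. These spaces are nested:
$$L_j\subseteq L_{j-1}\otimes\mathbb R^n,\qquad R_j\subseteq\mathbb R^n\otimes R_{j+1}. \tag{3}$$
We say that $X$ has (tensor-train) *rank at most $r$* if all its unfoldings do. This is vacuous for $k\le1$. Such a tensor can be stored as a product of matrices of dimension at most $\max(r,1)$, one for each index. Sums, inner products and singular value decompositions of unfoldings can be computed in this format in time $\mathrm{poly}(k,n,r)$ [20].

The following norm takes the place of the largest Fourier coefficient:
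$$\|X\|_{(N)}=\max\{\langle X,G\rangle:\ \|G\|\le1,\ G\text{ has rank at most }N\}.$$
It is nondecreasing in $N$ and at most $\|X\|$. The next lemma describes the usual truncation of a tensor train [20].

**Lemma 3.** *Given an order-$k$ tensor $Y$ and an integer $R\ge1$, one can compute in polynomial time a tensor $Z=\mathrm{trunc}(Y,R)$ of rank at most $R$ such that $\langle Z,Y-Z\rangle=0$ and, for all $N$,*
$$\|Y-Z\|_{(N)}\le k\|Y\|\sqrt{N/R}.$$

*Proof.* For $k\le 1$ take $Z=Y$. Otherwise let $Y_0=Y$. For $j=1,\dots,k-1$, let $F_j$ be spanned by the top $R$ left singular vectors of the $j$th unfolding of $Y_{j-1}$, omitting those with singular value zero. Let $Y_j$ be the projection of $Y_{j-1}$ on $F_j\otimes(\mathbb R^n)^{\otimes(k-j)}$. These subspaces decrease with $j$, so $Z=Y_{k-1}$ is an orthogonal projection of $Y$ and has rank at most $R$.

The $j$th unfolding of $Y_{j-1}-Y_j$ has operator norm at most $\|Y\|/\sqrt R$. That of a unit tensor of rank at most $N$ has nuclear norm at most $\sqrt N$. Summing over $j$ gives the bound. □

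We estimate $T_k$ by color-coding [3]. For $\kappa:[n]\to[k]$, let $z^{(j)}$ be $z$ with all coordinates outside $\kappa^{-1}(j)$ set to zero. Put
$$\Phi_\kappa(x)=k^k\,z^{(1)}\otimes\cdots\otimes z^{(k)},$$
with $\Phi_\kappa=1$ for $k=0$.

**Lemma 4.** *Let $k\le d$ and let $\mu$ be $c$-bounded. For uniformly random $\kappa$ and any $f$, $\mathrm E_\kappa\mathrm E_\mu[f\,\Phi_\kappa]=T_k^f$. For every $\kappa$ and $G$, $\|\langle G,\Phi_\kappa\rangle\|_\mu\le\Lambda^2\|G\|$.*

*Proof.* The entry of $\Phi_\kappa$ at $(i_1,\dots,i_k)$ is $k^kz_{i_1}\cdots z_{i_k}$ if $\kappa(i_j)=j$ for all $j$, and is zero otherwise. That event has probability $k^{-k}$ if the indices are distinct, and is impossible if they are not. So the first claim follows from (1). For fixed $\kappa$, different surviving tuples involve different sets of variables. The entries are therefore orthogonal, and each has second moment at most $k^{2k}c^{-k}\le\Lambda^4$. □

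Let $\widetilde T_k$ be the average of $f(x)\Phi_\kappa(x)$ over $m$ independent pairs $(x,\kappa)$, where $|f|\le1$. By Lemma 4, any fixed orthogonal projection $\Pi$ satisfies
$$\mathrm E\,\|\Pi(\widetilde T_k-T_k)\|^2\le\Lambda^4\,\mathrm{rank}(\Pi)/m. \tag{4}$$

### 1.5 Low-rank properties of smoothed product distributions

Let $A$ have order $k\ge1$ and rank at most $r$, with spaces $L_j,R_j$. Let $E_j$ be the orthogonal complement of $L_j$ inside $L_{j-1}\otimes\mathbb R^n$. By (3), the whole tensor space is the orthogonal sum of $L_{k-1}\otimes\mathbb R^n$ and the spaces $E_j\otimes(\mathbb R^n)^{\otimes(k-j)}$ for $1\le j<k$. Define
$$\mathrm{Tan}(A)=(L_{k-1}\otimes\mathbb R^n)\oplus\bigoplus_{j=1}^{k-1}E_j\otimes R_j,\quad\text{so that}\quad \mathrm{Tan}(A)^\perp=\bigoplus_{j=1}^{k-1}E_j\otimes R_j^\perp. \tag{5}$$
Let $\Pi_A$ be the orthogonal projection of order-$(k+1)$ tensors on $\mathrm{Tan}(A)\otimes\mathbb R^n$. This space has dimension at most $kn^2\max(r,1)^2$.

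Our structural lemma says that *any* good approximation to $T_k$ locates the heavy low-rank components of $T_{k+1}$.

**Lemma 5.** *Let $f:\{-1,1\}^n\to[-1,1]$, $1\le k<d$, $N\ge1$ and $r\ge0$. Let $\mu$ be uniform in $\bar\mu+[-c,c]^n$, where $\bar\mu$ is $2c$-bounded. Let $A$ be a random order-$k$ tensor of rank at most $r$, with arbitrary dependence on $\mu$. If $\mathrm{rms}\,\|T_k(\mu)-A\|_{(N+r)}\le\alpha$, then*
$$\mathrm{rms}\,\|(I-\Pi_A)T_{k+1}(\mu)\|_{(N)}\le K\alpha^{1/12},\qquad\text{where }K=55d\Lambda/c .$$

The bound does not involve $n$, $N$ or $r$. The proof is in Appendix A. In it, the following inequality does the job that the continuous Schwartz–Zippel lemma does in [16].

**Lemma 6.** *Let $B$ be a real matrix, and let $U_1,\dots,U_m,V_1,\dots,V_m$ be matrices of compatible sizes and operator norm at most 1. Then*
$$\sum_a\|U_a^\top BV_a\|^2\le131\,\|B\|^2+8\sum_{a\ne b}\|U_a^\top BV_b\|^2 .$$

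*Proof.* Multiply $U_a$ and $V_a$ on the right by the matrices of left and right singular vectors of $U_a^\top BV_a$. This preserves the left side and does not increase the right side. So we may assume that each $U_a^\top BV_a$ is square, diagonal and nonnegative.

Concatenate the $U_a$ into $U$ and the $V_a$ into $V$. Then $U^\top BV=W+F$, where $W$ is diagonal and $F$ consists of the blocks with $a\ne b$. Reorder the columns of $U$ and $V$ together so that the entries of $W$ are $w_1\ge w_2\ge\cdots$. All these columns have length at most 1.

Write $\sigma_t$ for the $t$th largest singular value. Fix $t\ge1$ such that there are at least $4t$ columns. Keep only the first $4t$, obtaining $W'=U'^\top BV'-F'$. Since $\|U'\|^2\le4t$, we have $\sigma_{t+1}(U')\le2$, and likewise for $V'$.

Remove the top $t$ singular components from each of $U'$ and $V'$, and the top $t-1$ from each of $B$ and $F'$. This changes $W'$ by a matrix of rank at most $4t-2$. What remains has operator norm at most $4\sigma_t(B)+\sigma_t(F)$. The least singular value of $W'$ is $w_{4t}$, so
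$$w_{4t}\le4\sigma_t(B)+\sigma_t(F).$$
Also $w_1\le\|B\|$. Hence
$$\sum_iw_i^2\le3\|B\|^2+4\sum_tw_{4t}^2\le131\|B\|^2+8\|F\|^2.\qquad\square$$

### 1.6 Finding the heavy components

Lemma 5 needs $A$ to be accurate against ranks larger than its own. We arrange this by an energy increment, as in the strong regularity lemma [2].

**Lemma 7.** *Let $X$ have order $k\ge1$ and norm at most $\Lambda$, and let $N,J\ge1$. Put $r_\ell=(1+k^2J)^\ell N-N$, $A_0=0$, and*
$$A_{\ell+1}=A_\ell+\mathrm{trunc}\big(X-A_\ell,\;k^2J(N+r_\ell)\big).$$
*Then $A_\ell$ has rank at most $r_\ell$, and*
$$\frac1J\sum_{\ell=0}^{J-1}\|X-A_\ell\|_{(N+r_\ell)}^2\le\frac{4\Lambda^2}J .$$

*Proof.* Rank is subadditive, and $r_{\ell+1}=r_\ell+k^2J(N+r_\ell)$. Let $Z_\ell=A_{\ell+1}-A_\ell$. Lemma 3 gives $\|X-A_{\ell+1}\|^2=\|X-A_\ell\|^2-\|Z_\ell\|^2$. Hence $\|X-A_\ell\|\le\Lambda$ and $\sum_\ell\|Z_\ell\|^2\le\Lambda^2$. Lemma 3 also gives $\|X-A_\ell\|_{(N+r_\ell)}\le\|Z_\ell\|+\Lambda/\sqrt J$. Square and average. □

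Given $d$, $N$ and $\epsilon\in(0,1)$, set $\epsilon_d=\epsilon$ and $N_d=N$. For $k=d-1,\dots,1$, set
$$\epsilon_k=\tfrac12\Big(\frac{\epsilon_{k+1}}{2K}\Big)^{12},\qquad J_k=\lceil4\Lambda^2/\epsilon_k^2\rceil,\qquad N_k=(1+k^2J_k)^{J_k}N_{k+1}.$$

> **Algorithm Greedy tensor construction.**
>
> Input: $d,N,\epsilon,\mu$ and examples. Each $\widetilde T_k$ uses $m=\lceil4d\Lambda^4n^2N_1^2/\epsilon_1^2\rceil$ fresh examples. Each $\widehat T_k$ is scaled down to norm $\Lambda$ if its norm is larger.
>
> 1. Let $\widehat T_0=\widetilde T_0$ and $\widehat T_1=\widetilde T_1$.
> 2. For $k=1,\dots,d-1$:
>    - (a) Choose $\ell\in\{0,\dots,J_k-1\}$ uniformly at random.
>    - (b) Compute the tensor $A=A_\ell$ of Lemma 7, with $(X,N,J)=(\widehat T_k,N_{k+1},J_k)$.
>    - (c) Let $\widehat T_{k+1}=\Pi_A\widetilde T_{k+1}$.
> 3. Output $\widehat T_0,\dots,\widehat T_d$.

**Theorem 8.** *For any $f:\{-1,1\}^n\to[-1,1]$ and any $2c$-bounded $\bar\mu$, the output satisfies*
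$$\mathrm{rms}\,\|T_k(\mu)-\widehat T_k\|_{(N)}\le\epsilon\qquad(0\le k\le d),$$
*where the expectation includes the choice of $\mu$. The algorithm uses at most $Cn^2N^2$ examples and time $C\,\mathrm{poly}(n,N)$, with $C=\exp\big((1/(c\epsilon))^{2^{O(d)}}\big)$.*

*Proof.* We show by induction that $\mathrm{rms}\,\|T_k-\widehat T_k\|_{(N_k)}\le\epsilon_k$ for $k\ge1$. This suffices, since $N_k\ge N$ and $\epsilon_k\le\epsilon$. Scaling down never increases the distance to a tensor of norm at most $\Lambda$. So (2) and (4) settle $k=0$ and $k=1$.

Assume the bound for $k$. For each fixed $\ell$, let $\alpha_\ell=\mathrm{rms}\,\|T_k-A_\ell\|_{(N_{k+1}+r_\ell)}$. We have $N_{k+1}+r_\ell\le N_k$, so the hypothesis and Lemma 7 give $(\mathrm E_\ell\,\alpha_\ell^2)^{1/2}\le2\epsilon_k$. Since $\ell$ is independent of $\mu$, Lemma 5 applies for each $\ell$. By Jensen's inequality,
$$\mathrm{rms}\,\|(I-\Pi_A)T_{k+1}\|_{(N_{k+1})}\le K\big(\mathrm E_\ell\,\alpha_\ell^{1/6}\big)^{1/2}\le K(2\epsilon_k)^{1/12}=\epsilon_{k+1}/2 .$$
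The projection $\Pi_A$ has rank at most $dn^2N_1^2$, and the examples in step (c) are fresh. So (4) gives $\mathrm{rms}\,\|\widehat T_{k+1}-\Pi_AT_{k+1}\|\le\epsilon_{k+1}/2$. This completes the induction.

Each $A$ has rank at most $N_1$. By (5), $\Pi_A$ maps each of the $m$ rank-one terms of $\widetilde T_{k+1}$ to an explicit tensor of rank $O(dN_1)$. All steps therefore take time $\mathrm{poly}(d,n,m,N_1)$. Finally, $1/\epsilon_1\le(4K/\epsilon)^{12^d}$, which gives the stated bound on $N_1/N$ and hence on $C$. □

The same algorithm handles a function that we can evaluate, at a mean that is not random.

**Corollary 9.** *Given a $c$-bounded $\mu$ and black-box access to $h:\{-1,1\}^n\to[-1,1]$, one can compute in time $C\,\mathrm{poly}(n,N)$ tensors $\widehat T_k^h$ of norm at most $C$ with $\mathrm{rms}\,\|T_k^h(\mu)-\widehat T_k^h\|_{(N)}\le\epsilon$ for $k\le d$. Here $C$ depends only on $c,d,\epsilon$.*

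*Proof.* Let $c'\le c/2$. Draw $\mu'=\mu+c'X$ with $X$ uniform in $[-1,1]^n$, and generate examples of $h$ from $\mathcal D_{\mu'}$. Apply Theorem 8 with $c'$ in place of $c$ and with accuracy $\epsilon/2$.

Write $T_k^h(\mu')=\sum_Sa_S\prod_{i\in S}X_i$, with tensor coefficients $a_S$. The monomials are orthogonal, $a_\varnothing=T_k^h(\mu)$, and $\mu'$ is $(c/2)$-bounded. Hence
$$\mathrm E\|T_k^h(\mu')-T_k^h(\mu)\|^2\le\sum_S|S|\,3^{-|S|}\|a_S\|^2=\frac{c'^2}3\,\mathrm E\|T_{k+1}^h(\mu')\|^2\le c'^2(d+1)!\Big(\frac2c\Big)^{d+1}.$$
Choose $c'$ so that this is at most $\epsilon^2/4$. □

### 1.7 Agnostically learning from heavy components

Call $g:\{-1,1\}^n\to[-1,1]$ *$(d,N,B,\epsilon)$-tame at $\mu$* if every $u:\{-1,1\}^n\to\mathbb R$ satisfies
$$|\mathrm E_\mu[ug]|\le B\max_{k\le d}\|T_k^u(\mu)\|_{(N)}+\epsilon\|u\|_\mu .$$

We fit a bounded function $h$ to the heavy components of $f$ by clipped updates, as in [21, 12]. We also test against $\mathrm{sign}(h)$, which is a weak form of the calibration used in [13].

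Let $\epsilon_0=\epsilon/(B+1)$ and $\eta=\epsilon_0/(16\Lambda^2)$. Let $\epsilon'$ be small enough, and $p$ large enough, in terms of $\eta,d,\delta$. Let $\Lambda'$ bound the norms of the outputs of Theorem 8 and Corollary 9 at accuracy $\epsilon'$. This bound does not depend on the rank. Put $R=\lceil(8d\Lambda'/\epsilon_0)^2\rceil N$.

> **Algorithm Low-rank Appx.**
>
> 1. Compute $\widehat T_k^f$ for $k\le d$ by Theorem 8, with rank $R$ and accuracy $\epsilon'$. Let $h=0$.
> 2. Repeat at most $\lceil1/\eta^2\rceil$ times:
>    - (a) Compute $\widehat T_k^h$ by Corollary 9, with the same parameters. Let $Z_k=\mathrm{trunc}(\widehat T_k^f-\widehat T_k^h,R)$.
>    - (b) List the function $-\mathrm{sign}(h)$. For each nonzero $Z_k$, also list $\Lambda^{-2}\langle Z_k/\|Z_k\|,\Phi_\kappa\rangle$ for $p$ random colorings $\kappa$.
>    - (c) For each listed function $q$, estimate $\mathrm E_\mu[(f-h)q]$ to within $\eta$ from fresh examples.
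>    - (d) If some $q$ has estimate at least $3\eta$, replace $h$ by $h+\eta q$, clipped to $[-1,1]$. Otherwise output $\mathrm{sign}(h)$ and stop.

**Theorem 10.** *Let $f$ be Boolean and $\bar\mu$ be $2c$-bounded. With probability at least $1-\delta$, Low-rank Appx outputs $h^*$ such that*
$$\mathrm E_\mu[fh^*]\ge\mathrm E_\mu[fg]-2\epsilon$$
*for every $g$ that is $(d,N,B,\epsilon)$-tame at $\mu$. It uses at most $Cn^2N^2$ examples and time $C\,\mathrm{poly}(n,N)$, where $C$ depends only on $c,d,B,\epsilon,\delta$.*

*Proof.* The number of rounds is constant. By Markov's inequality, with probability at least $1-\delta/3$ every tensor estimate has error at most $\epsilon_0/16$ in $\|\cdot\|_{(R)}$. By Lemma 4, every listed $q$ has $\|q\|_\mu\le1$. So by Chebyshev's inequality, constantly many examples make all estimates in (c) accurate with probability at least $1-\delta/3$. Assume both events.

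An update has $\mathrm E_\mu[(f-h)q]\ge2\eta$, so it lowers $\|f-h\|_\mu^2$ by at least $3\eta^2$. This quantity starts at 1, so the algorithm stops within the allowed rounds, and always $\|f-h\|_\mu\le1$.

Suppose that in some round $\|T_k^{f-h}\|_{(N)}>\epsilon_0$. The tensor $Y=\widehat T_k^f-\widehat T_k^h$ satisfies $\|T_k^{f-h}-Y\|_{(R)}\le\epsilon_0/8$. Lemma 3 gives $\|Y-Z_k\|_{(N)}\le\epsilon_0/4$, so $\|Z_k\|\ge5\epsilon_0/8$. The unit tensor $G=Z_k/\|Z_k\|$ has rank at most $R$, and $\langle Y,G\rangle=\|Z_k\|$. Hence $\langle T_k^{f-h},G\rangle\ge\epsilon_0/2$.

By Lemma 4, the correlation of $f-h$ with $\Lambda^{-2}\langle G,\Phi_\kappa\rangle$ has mean at least $8\eta$ over $\kappa$. It never exceeds 1, so it is at least $4\eta$ with probability at least $4\eta$. For large enough $p$, with probability at least $1-\delta/3$, every such round makes an update.

At termination we therefore have $\|T_k^{f-h}\|_{(N)}\le\epsilon_0$ for all $k\le d$, and $\mathrm E_\mu[(h-f)\,\mathrm{sign}(h)]\le4\eta\le\epsilon_0$. For tame $g$,
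$$\mathrm E_\mu[f\,\mathrm{sign}(h)]\ge\mathrm E_\mu|h|-\epsilon_0\ge\mathrm E_\mu[hg]-\epsilon_0\ge\mathrm E_\mu[fg]-(B+1)\epsilon_0-\epsilon .$$
The function $h$ is built from constantly many updates, each of which can be evaluated in time $\mathrm{poly}(d,n,R)$. The resource bounds follow. □

### 1.8 Branching programs and threshold functions

It remains to show that our two classes are tame. For a function $u$, write $W_k=\Sigma^{\otimes k}T_k^u(\mu)$. The map $\Sigma^{\otimes k}$ is a self-adjoint contraction that preserves rank. Together with (1), this gives
$$\|W_k\|_{(N)}\le\|T_k^u\|_{(N)},\qquad\|W_k\|\le\sqrt{k!}\,\|u\|_\mu. \tag{6}$$

**Lemma 11.** *Let $g$ be a read-once branching program of size $s$, and let $\mu$ be $c$-bounded. Let $g_\nu(x)=\mathrm E[g(y)\mid x]$, with $y$ as in Theorem 2. For every $d\ge1$, the function $g_\nu$ is $\big(d,\,s,\,(d+1)c^{-d/2},\,(1-\nu)^d\big)$-tame at $\mu$.*

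*Proof.* Let $g^v$ be the function computed from node $v$, and put $G_0^v=g^v(\mu)$. For $k\ge1$, put $G_k^v=0$ at sinks. If $v$ tests $x_i$ and has successors $v^\pm$, define $H_k^v=(G_k^{v^+}-G_k^{v^-})/2$ for $k\ge0$, and for $k\ge1$ define
$$G_k^v=\tfrac{1+\mu_i}2G_k^{v^+}+\tfrac{1-\mu_i}2G_k^{v^-}+e_i\otimes H_{k-1}^v. \tag{7}$$
By induction from the sinks, $g^v(x)=\sum_k\langle G_k^v,(x-\mu)^{\otimes k}\rangle$, and $G_k^v$ is supported on tuples of distinct variables tested at or below $v$. Also $G_k^v\in\mathbb R^n\otimes\mathrm{span}_w\{G_{k-1}^w\}$. Iterating this, the rows of the $j$th unfolding lie in $\mathrm{span}_w\{G_{k-j}^w\}$. So $G_k^v$ has rank at most $s$.

Since $x_i$ is not tested below $v$, the last term of (7) is orthogonal to the other two. Hence, for $k\ge1$,
$$\tfrac{1+\mu_i}2\|G_k^{v^+}\|^2+\tfrac{1-\mu_i}2\|G_k^{v^-}\|^2-\|G_k^v\|^2=(1-\mu_i^2)\|H_k^v\|^2-\|H_{k-1}^v\|^2 .$$
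For $k=0$ the same holds without the last term. Let $G_k$ be the tensor at the source, and let $\mathcal E_k=\sum_v\Pr[x\text{ reaches }v]\,\|H_k^v\|^2$. Summed with these probabilities, the left side telescopes. We get $c\,\mathcal E_0\le1$, and $\|G_k\|^2+c\,\mathcal E_k\le\mathcal E_{k-1}$ for $k\ge1$. Therefore $\|G_k\|^2\le c^{-k}$ for all $k$.

Resampling multiplies the degree-$k$ part of $g$ by $(1-\nu)^k$, so $\mathrm E_\mu[ug_\nu]=\sum_k(1-\nu)^k\langle W_k,G_k\rangle$. By (6), each term with $k\le d$ has magnitude at most $c^{-d/2}\|T_k^u\|_{(s)}$. By Cauchy–Schwarz, the remaining terms sum to at most $(1-\nu)^d\|u\|_\mu$ in magnitude. □

**Lemma 12.** *For all $c,D,b,\epsilon$ there are $d$ and $B$ such that, for every $n$, every $g\in\mathcal P_{D,b}$ is $(d,\,2n^{\lfloor D/2\rfloor},\,B,\,\epsilon)$-tame at every $c$-bounded $\mu$.*

The reason is the chain rule: the $k$th derivative of a function of a degree-$D$ polynomial is a sum of products of tensors of order at most $D$. The proof is in Appendix B.

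*Proof of Theorems 1 and 2.* For Boolean $h$ we have $\mathrm{err}(h)=(1-\mathrm E_\mu[fh])/2$. So Theorem 1 follows from Theorem 10 and Lemma 12. Likewise $\Pr[f(x)\ne g(y)]=(1-\mathrm E_\mu[fg_\nu])/2$. So Theorem 2 follows from Theorem 10 and Lemma 11, with $d=\lceil\nu^{-1}\ln(1/\epsilon)\rceil$. □

## 2 Conclusions

One random perturbation of a product distribution reveals all heavy low-rank components of constant degree, whether or not they are sparse. The main weakness of our analysis is the constant in Theorem 8, which is triply exponential in $d$. A bound of $2^{O(d)}$ at fixed accuracy would give polynomial-time learning, to any fixed error, of polynomial-size read-once branching programs with average sensitivity $O(\log n)$. We do not know whether such a bound holds.

## References

[1] M. Agrawal, C. Saha, and N. Saxena, *Quasi-polynomial hitting-set for set-depth-Δ formulas*, in STOC, 2013.

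[2] N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy, *Efficient testing of large graphs*, Combinatorica, 20 (2000).

[3] N. Alon, R. Yuster, and U. Zwick, *Color-coding*, J. ACM, 42 (1995).

[4] E. Blais, R. O'Donnell, and K. Wimmer, *Polynomial regression under arbitrary product distributions*, Machine Learning, 80 (2010).

[5] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, *Weakly learning DNF and characterizing statistical query learning using Fourier analysis*, in STOC, 1994.

[6] G. Chandrasekaran and A. Klivans, *Learning juntas under Markov random fields*, arXiv:2506.00764.

[7] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos, *Smoothed analysis for learning concepts with low intrinsic dimension*, in COLT, 2024.

[8] E. Cornacchia, D. Mikulincer, and E. Mossel, *Low-dimensional functions are efficiently learnable under randomly biased distributions*, arXiv:2502.06443.

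[9] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis, *Agnostically learning multi-index models with queries*, arXiv:2312.16616.

[10] I. Diakonikolas, P. Raghavendra, R. A. Servedio, and L.-Y. Tan, *Average sensitivity and noise sensitivity of polynomial threshold functions*, arXiv:0909.5011.

[11] I. Diakonikolas, R. A. Servedio, L.-Y. Tan, and A. Wan, *A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions*, arXiv:0909.4727.

[12] V. Feldman, *Learning DNF expressions from Fourier spectrum*, in COLT, 2012.

[13] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder, *Loss minimization through the lens of outcome indistinguishability*, in ITCS, 2023.

[14] P. Harsha, A. Klivans, and R. Meka, *Bounding the sensitivity of polynomial threshold functions*, arXiv:0909.5175.

[15] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio, *Agnostically learning halfspaces*, in FOCS, 2005.

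[16] A. T. Kalai, A. Samorodnitsky, and S.-H. Teng, *Learning and smoothed analysis*, in FOCS, 2009.

[17] A. T. Kalai and S.-H. Teng, *Decision trees are PAC-learnable from most product distributions: a smoothed analysis*, arXiv:0812.0933.

[18] C. Lubich, I. V. Oseledets, and B. Vandereycken, *Time integration of tensor trains*, SIAM J. Numer. Anal., 53 (2015).

[19] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[20] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput., 33 (2011).

[21] L. Trevisan, M. Tulsiani, and S. Vadhan, *Regularity, boosting, and efficiently simulating every high-entropy distribution*, in CCC, 2009.

## A Proof of Lemma 5

We may assume $0<\alpha\le1$. The case $\alpha>1$ follows from (2), and the case $\alpha=0$ follows by taking a limit. Let $\pi$ be the orthogonal projection on $\mathrm{Tan}(A)^\perp$.

**Part (a): a curve of smoothed means.** Independently for each $i$, let $(X_i,Y_i)$ be the first two coordinates of a uniform point on the unit sphere in $\mathbb R^3$. Then $X_i$ is uniform in $[-1,1]$. Given $X$, the $Y_i$ are independent and symmetric, with variances $v_i=(1-X_i^2)/2$. Put
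$$\mu(t)=\bar\mu+c(X\cos t+Y\sin t),\qquad M(t)=T_k(\mu(t)).$$
By rotation invariance, this process is stationary. We take $\mu=\mu(0)$, with $A$ conditionally independent of $Y$ given $\mu$.

Let $B=M'(0)=c\sum_iY_i\,\partial_iT_k$. By (2), $\mathrm{rms}\,\|B\|\le\Lambda$. Next,
$$M''(0)=-c\sum_iX_i\,\partial_iT_k+c^2\sum_{i\ne i'}Y_iY_{i'}\,\partial_i\partial_{i'}T_k .$$
Given $X$, the second term has mean square at most $\|T_{k+2}\|^2\le\Lambda^2$. For the first term, write $T_k(\bar\mu+cX)=\sum_Sa_S\prod_{i\in S}X_i$. That term equals $-\sum_S|S|\,a_S\prod_{i\in S}X_i$, so its mean square is
$$\sum_S|S|^2\,3^{-|S|}\|a_S\|^2=\frac{c^2}3\,\mathrm E\|T_{k+1}\|^2+\frac{c^4}9\,\mathrm E\|T_{k+2}\|^2\le\Lambda^2 .$$
Thus $\mathrm{rms}\,\|M''(t)\|\le2\Lambda$ for every $t$.

Let $m=\lceil\alpha^{-1/3}\rceil$, and let $t_a=a/m^2$ for $a=1,\dots,m$. These times lie in $[0,1/m]$. Integrating $M''$, for $a\ne b$ we get
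$$\mathrm{rms}\,\|M'(t_a)-B\|\le\frac{2\Lambda}m,\qquad \mathrm{rms}\,\Big\|\frac{M(t_a)-M(t_b)}{t_a-t_b}-B\Big\|\le\frac{2\Lambda}m. \tag{8}$$
Given the curve, draw $A_a$ from the conditional law of $A$ given $\mu=\mu(t_a)$. By stationarity, $(M(t_a),M'(t_a),A_a)$ has the same law as $(T_k(\mu),B,A)$.

**Part (b): the velocity is nearly tangent.** Fix $1\le j<k$, and view order-$k$ tensors as matrices through the $j$th unfolding. Let $P$ and $Q$ be the projections on $E_j(A)$ and $R_j(A)^\perp$. Define $P_a,Q_a$ in the same way from $A_a$. Then $P_aA_a=0$ and $A_aQ_a=0$.

Let $G_a$ attain the maximum defining $\|P_aBQ_a\|_{(N)}$. Let the columns of $U_a$ be the images under $P_a$ of an orthonormal basis of $L_j(G_a)$. Let those of $V_a$ be the images under $Q_a$ of an orthonormal basis of $R_j(G_a)$. These matrices have operator norm at most 1, and
$$\|P_aBQ_a\|_{(N)}\le\|U_a^\top BV_a\| .$$

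Every tensor of the form $U_aHV_b^\top$ has rank at most $N+r$:

- Its $j$th unfolding has rank at most $N$.
- Its columns lie in $L_{j-1}(A_a)\otimes\mathbb R^n$, so by (3) the earlier unfoldings have rank at most $r$.
- Its rows lie in $R_j(G_b)+R_j(A_b)$, so by (3) the later unfoldings have rank at most $N+r$.

Maximizing over $\|H\|\le1$ gives $\|U_a^\top ZV_b\|\le\|Z\|_{(N+r)}$ for every tensor $Z$.

Since $U_a^\top A_a=0$ and $A_bV_b=0$,
$$U_a^\top\big(M(t_a)-M(t_b)\big)V_b=U_a^\top\big(M(t_a)-A_a\big)V_b-U_a^\top\big(M(t_b)-A_b\big)V_b .$$
The norm of the right side has rms at most $2\alpha$. Dividing by $|t_a-t_b|\ge m^{-2}$ and using (8),
$$\mathrm{rms}\,\|U_a^\top BV_b\|\le2m^2\alpha+2\Lambda/m\qquad(a\ne b).$$
Lemma 6 now yields
$$\frac1m\sum_a\mathrm E\,\|P_aBQ_a\|_{(N)}^2\le\frac{131\Lambda^2}m+8m\Big(2m^2\alpha+\frac{2\Lambda}m\Big)^2 .$$
Each $P_aM'(t_a)Q_a$ has the law of $PBQ$. So by (8) and $\alpha^{-1/3}\le m\le2\alpha^{-1/3}$,
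$$\mathrm{rms}\,\|PBQ\|_{(N)}\le\frac{20\Lambda}{\sqrt m}+6m^{5/2}\alpha\le54\Lambda\alpha^{1/6}.$$
By (5), $\pi B$ is the sum of these terms over $j$. Hence
$$\mathrm{rms}\,\|\pi B\|_{(N)}\le54k\Lambda\alpha^{1/6}. \tag{9}$$

**Part (c): from one direction to all.** We have $(I-\Pi_A)T_{k+1}=\sum_iZ_i\otimes e_i$, where $Z_i=\pi\,\partial_iT_k$. Condition on $\mu$ and $A$, and let $G=\sum_iG_i\otimes e_i$ attain the $(N)$-norm of this tensor. Every linear combination of the $G_i$ has rank at most $N$.

Put $\gamma=\alpha^{1/6}$ and $H=\sum_{i:\,v_i\ge\gamma}Y_iG_i/v_i$. Then $\mathrm E_Y\|H\|^2\le1/\gamma$, so
$$c\sum_{i:\,v_i\ge\gamma}\langle Z_i,G_i\rangle=\mathrm E_Y\langle\pi B,H\rangle\le\gamma^{-1/2}\big(\mathrm E_Y\|\pi B\|_{(N)}^2\big)^{1/2}.$$
The other indices contribute at most $\big(\sum_{i:\,v_i<\gamma}\|\partial_iT_k\|^2\big)^{1/2}$ to $\sum_i\langle Z_i,G_i\rangle$. By multilinearity, $\partial_iT_k$ does not depend on $X_i$. Also $\Pr[v_i<\gamma]\le2\gamma$. So this contribution has rms at most $\Lambda\sqrt{2\gamma}$. With (9),
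$$\mathrm{rms}\,\|(I-\Pi_A)T_{k+1}\|_{(N)}\le\frac{54k\Lambda\alpha^{1/6}}{c\sqrt\gamma}+\Lambda\sqrt{2\gamma}\le K\alpha^{1/12}.\qquad\square$$

## B Proof of Lemma 12

Let $N=2n^{\lfloor D/2\rfloor}$ and $\iota=\sqrt{-1}$. In parts (a) and (b), $x$ is uniform on $\{-1,1\}^n$. No constant below depends on $n$, $g$ or $\mu$.

**Part (a): approximation by exponentials.** We claim that for every $\gamma>0$ there is $\Gamma=\Gamma(D,b,\gamma)$ such that each $g\in\mathcal P_{D,b}$ is within $\gamma$, in $L^2$, of a finite sum
$$\sum_ja_je^{\iota q_j},\qquad\sum_j|a_j|\le\Gamma, \tag{10}$$
where the $q_j$ are real polynomials of degree at most $D$ and variance at most $\Gamma$.

We use the following result [11, Theorem 1 and Claim 13]. For small $\tau>0$, every degree-$D$ PTF has a decision tree, of depth bounded in terms of $D$ and $\tau$, with this property. With probability at least $1-\tau$ over a random leaf, the restricted function agrees on all but a $\tau$ fraction of inputs with a constant or with $\mathrm{sign}(p)$, where $p$ has degree at most $D$, variance 1, and $\Pr[|p|\le\tau]=O(D\tau^{1/(8D)})$.

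If $|\mathrm E\,p|>1/\tau$, then by Chebyshev's inequality $\mathrm{sign}(p)$ is constant except with probability $\tau^2$, and we label the leaf with that constant. Otherwise $|p|\le2/\tau$ except with probability $\tau^2$, and we label the leaf with $\phi(p)$. Here $\phi:\mathbb R\to[-1,1]$ is a fixed trigonometric polynomial within $\tau$ of $\mathrm{sign}(t)$ for $\tau\le|t|\le2/\tau$. It exists by Fejér's theorem. Nearly constant leaves get their constant, and exceptional leaves get 0.

The resulting function takes values in $[-1,1]$, and its $L^2$ error tends to zero with $\tau$, uniformly over degree-$D$ PTFs. It has the form (10), because a leaf indicator is a signed average of parities of bounded size, and
$$\prod_{i\in S}x_i=\exp\Big(\frac{\iota\pi}2\sum_{i\in S}(1-x_i)\Big).$$
For a function of $b$ PTFs, substitute these approximations into the multilinear extension of the outer function. That extension is 1-Lipschitz in each variable on $[-1,1]^b$. Products of sums of the form (10) have the same form, with a larger $\Gamma$. This proves the claim.

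**Part (b): derivatives of an exponential.** Let $q$ have degree at most $D$ and variance at most $\Gamma$. Let $W$ be a real symmetric tensor of order $k\ge1$ that vanishes when an index repeats. We claim that for every $\gamma>0$,
$$|\langle W,T_k^{e^{\iota q}}(0)\rangle|\le C(D,\Gamma,k,\gamma)\,\|W\|_{(N)}+\gamma\|W\|. \tag{11}$$

Write $x_S=\prod_{i\in S}x_i$, and let $x^I$ be $x$ with the bits in $I$ flipped. For $S\ne\varnothing$ put
$$\omega_S=\exp\big(\iota(-2)^{|S|}x_S\,\partial_Sq(x)\big)-1 .$$
This vanishes for $|S|>D$. Taylor's formula for $q$ gives $e^{\iota q(x^I)}=e^{\iota q(x)}\prod_{\varnothing\ne S\subseteq I}(1+\omega_S)$. Also, for any function $F$ and any set $S'$ of size $k$,
$$\partial_{S'}F(0)=2^{-k}\,\mathrm E_x\Big[x_{S'}\sum_{I\subseteq S'}(-1)^{|I|}F(x^I)\Big].$$
Take $F=e^{\iota q}$ and expand the product. The alternating sum cancels every family of sets that fails to cover $S'$. Therefore
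$$\langle W,T_k^{e^{\iota q}}(0)\rangle=(-2)^{-k}\sum_{\mathcal H}\mathrm E_x\big[e^{\iota q(x)}\langle W,V_{\mathcal H}\rangle\big],\qquad V_{\mathcal H}[i_1,\dots,i_k]=\prod_{j=1}^kx_{i_j}\prod_{J\in\mathcal H}\omega_{\{i_j:\,j\in J\}}.$$
Here $\mathcal H$ ranges over covers of $[k]$ by nonempty sets of size at most $D$. A factor $\omega$ is read as zero if its indices repeat.

Fix $x$ and $\mathcal H$. Let $w_i=\sum_{S\ni i}|\omega_S|^2$ and $w=\sum_iw_i$. For one $J\in\mathcal H$, the sum of $|\omega|^2$ over all choices of its indices is at most $D!\,w$. If one position is required to have index $i$, the sum is at most $D!\,w_i$. Letting the members of $\mathcal H$ choose their indices independently, we get $\|V_{\mathcal H}\|^2\le(D!\,w)^{|\mathcal H|}$.

Call a position $j\in[k]$ *shared* if it lies in at least two members of $\mathcal H$. For a parameter $\theta>0$, call an index $i$ *light* if $w_i<\theta$. We split the entries of $V_{\mathcal H}$ into two groups.

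First take the entries with a light index at some shared position. For a given shared position, let the members of $\mathcal H$ choose independently, except that two of them must agree at that position. Summing over positions, these entries have total squared magnitude at most
$$k\sum_{i\text{ light}}(D!\,w_i)^2(D!\,w)^{|\mathcal H|-2}\le k\theta D!\,(D!\,w)^{|\mathcal H|-1}.$$

Split the remaining entries into pieces according to their indices at the shared positions. At most $w/\theta$ indices are not light, so there are at most $(1+w/\theta)^k$ pieces. Each piece is a product of tensors of order at most $D$ on disjoint sets of positions. After permuting positions, it has complex rank at most $n^{\lfloor D/2\rfloor}$, so its real and imaginary parts have rank at most $N$. Since $W$ is symmetric, the permutation does not change the inner product. Altogether,
$$|\langle W,V_{\mathcal H}\rangle|\le2\Big(1+\frac w\theta\Big)^k(D!\,w)^{|\mathcal H|/2}\,\|W\|_{(N)}+\sqrt{k\theta D!}\,(D!\,w)^{(|\mathcal H|-1)/2}\,\|W\| .$$

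Now $w\le D4^D\sum_{S\ne\varnothing}(\partial_Sq(x))^2$, and $\sum_{S\ne\varnothing}\mathrm E(\partial_Sq)^2\le2^D\Gamma$. Hypercontractivity states that $\|p\|_t\le(t-1)^{D/2}\|p\|_2$ for $t\ge2$ and $\deg p\le D$ [19, Chapter 9]. With Minkowski's inequality, it bounds each moment of $w$ in terms of $D$, $\Gamma$ and the order of the moment. Averaging over $x$ and taking $\theta$ small proves (11).

We record two consequences. First, an $L^2$ error of $\gamma_1$ in (10) changes $T_k(0)$ by at most $\sqrt{k!}\,\gamma_1$. Choose $\gamma_1$ small, which fixes $\Gamma$, and then apply (11) with a small enough error. We find that for all $k$ and $\gamma$, and all $g\in\mathcal P_{D,b}$,
$$|\langle W,T_k^g(0)\rangle|\le C(D,b,k,\gamma)\,\|W\|_{(N)}+\gamma\|W\|. \tag{12}$$
This is trivially true for $k=0$ as well.

Second, the total influence of $e^{\iota q}$ is at most $\sum_i\mathrm E(\partial_iq)^2\le D\Gamma$, so its Fourier weight above degree $d_0$ is at most $D\Gamma/d_0$. By (10), there is thus a $d_0=d_0(D,b,\epsilon)\ge1$ such that every $g\in\mathcal P_{D,b}$ has weight at most $\epsilon^2/16$ above degree $d_0$ under the uniform distribution.

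**Part (c): biased distributions.** Let $\rho\in\{-1,0,1\}^n$ have independent coordinates with $\Pr[\rho_i=0]=c$ and $\mathrm E\rho_i=\mu_i$. This is possible because $\mu$ is $c$-bounded. Replacing the zeros of $\rho$ by uniform signs gives $x\sim\mathcal D_\mu$. Let $g_\rho\in\mathcal P_{D,b}$ be $g$ with the variables at the nonzero coordinates of $\rho$ fixed to those values.

Let $y$ be obtained from $x$ by resampling each of the uniform signs with probability $\lambda=\epsilon^2/(16d_0)$. Conditioning on $\rho$ and using the choice of $d_0$,
$$\mathrm E\,(g(x)-g(y))^2\le2\big(\lambda d_0+\epsilon^2/16\big)=\epsilon^2/4 .$$
On the other hand, $y\sim\mathcal D_\mu$, and the pairs $(x_i,y_i)$ are independent with correlations $1-c\lambda/(1-\mu_i^2)\in[0,1-c\lambda]$. Let $d=\lceil1/(c\lambda)\rceil$, and let $g^{>d}$ be the part of $g$ of degree above $d$ over $\mathcal D_\mu$. Then
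$$\mathrm E\,(g(x)-g(y))^2\ge2\big(1-(1-c\lambda)^d\big)\|g^{>d}\|_\mu^2\ge\|g^{>d}\|_\mu^2 .$$
So $\|g^{>d}\|_\mu\le\epsilon/2$.

Finally, $\partial_Sg_\rho(0)$ equals $\partial_Sg(\rho)$ if $\rho$ vanishes on $S$, and is zero otherwise. The polynomial $\partial_Sg$ is multilinear in the variables outside $S$. Hence
$$T_k^g(\mu)=c^{-k}\,\mathrm E_\rho\,T_k^{g_\rho}(0).$$
By (1), for any $u$,
$$|\mathrm E_\mu[ug]|\le\sum_{k=0}^d\frac{c^{-k}}{k!}\,\mathrm E_\rho\,|\langle W_k,T_k^{g_\rho}(0)\rangle|+\frac\epsilon2\|u\|_\mu .$$
Apply (12) to each $g_\rho$ with $\gamma=\epsilon c^d/(2d+2)$, and then use (6). This gives
$$|\mathrm E_\mu[ug]|\le B\max_{k\le d}\|T_k^u(\mu)\|_{(N)}+\epsilon\|u\|_\mu ,$$
with $B$ depending only on $c,D,b,\epsilon$. □
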